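# The Price of Full Bellman Backup for Generalized Pareto Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Full Bellman backup summarizes a subtree by its smallest and largest reward. Asai and Wissow (2026) justified it by modeling rewards with a short-tailed Generalized Pareto (GP) distribution and then fixing the shape parameter, which leaves a Uniform distribution. This paper asks what the backup costs when the shape is unknown. We determine the optimal regret of bandit policies that see only the backed-up values, including its leading constant. A suboptimal arm whose support extends past the best mean must be pulled

$$(1+o(1))\,\frac{(\log T)^{\kappa+1}}{(\rho-\log\rho)\,\Gamma(\kappa+2)},\qquad \kappa=\frac1{1-\rho},$$

times in expectation by an optimal uniformly consistent policy, where $\rho\in(0,1)$ is an explicit function of the instance. The exponent grows as the inverse of the gap. We propose a policy, UCB-GP, that attains this bound. The usual two-point argument gives only the exponent $\kappa$. Without uniformity, that exponent can be attained at any chosen instance, but no consistent policy attains it on a set of positive measure.

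## 1 Introduction

Recent work (Asai and Wissow 2026) brought Extreme Value Theory to Monte Carlo Tree Search for classical planning. It argues that negated heuristic values should be modeled by a GP distribution with a finite upper endpoint. Because the GP shape is hard to estimate, the authors specialize to the Uniform distribution. Its maximum likelihood estimates are the sample minimum and maximum, which are exactly what Full Bellman backup (Schulte and Keller 2014) computes.

This leaves two questions. The first is whether the backup still works for the GP family that motivated it. The two extremes are sufficient statistics for a Uniform distribution, but the endpoints of a GP distribution do not even determine its mean. The second is how much regret the backup costs if it does work.

This paper answers both for a single node with i.i.d. rewards, the setting of Asai and Wissow's regret analysis. The backup does work, because the times and sizes of its updates reveal the shape. However, the gap moves from the coefficient of $\log T$ into its exponent. For example, take the arms $U(0,1)$ and $U(0.1,1.1)$. If they are known to be Uniform, the optimal number of pulls of the worse arm is asymptotically $5.48\log T$ (Cowan and Katehakis 2015). If they are only known to be GP, it is $0.039(\log T)^4$.

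## 2 Preliminaries

### 2.1 Multi-Armed Bandit (MAB)

**Definition 1.** For $l<u$ and $a>0$, the law $\mathrm{GP}[l,u,a]$ has distribution function $F$ with tail
$$\bar F(x)=1-F(x)=\Big(\frac{u-x}{u-l}\Big)^{a}\qquad(l\le x\le u).$$
Its mean is $\mu=l+(u-l)/(a+1)$.

These are all the short-tailed GP laws, with shape $\xi=-1/a$. The case $a=1$ is $U(l,u)$. Conditioning on exceeding $x\in[l,u)$ gives $\mathrm{GP}[x,u,a]$.

There are $K\ge2$ independent arms. Arm $i$ yields i.i.d. rewards from an unknown $\mathrm{GP}[l_i,u_i,a_i]$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $t_i(T)$ count the pulls of arm $i$ in $T$ trials. The cumulative regret is $\sum_i\Delta_i\,\mathbb E\,t_i(T)$.

**Definition 2.** A policy is *consistent* if $\mathbb E\,t_i(T)\le T^{o(1)}$ for every instance and every suboptimal arm. It is *uniformly consistent* if this bound holds uniformly over each compact set of instances and over all arms with $\Delta_i\ge(\log T)^{-1/2}$.

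For example, UCB1 (Auer, Cesa-Bianchi, and Fischer 2002) is uniformly consistent for rewards in $[0,1]$.

We use the inequality of Bretagnolle and Huber (1979): for any event $E$,
$$\Pr(E)+\Pr{}'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\Pr\|\Pr{}')).\tag{1}$$
Suppose a policy is consistent, and arm $i$ is suboptimal under $\Pr$ and uniquely optimal under $\Pr'$. Taking $E=\{t_i(T)>T/2\}$ shows that the laws of its observations over $T$ trials satisfy
$$\mathrm{KL}(\Pr\|\Pr{}')\ge(1-o(1))\log T.\tag{2}$$

### 2.2 Full Bellman Backup

Let $\hat l_n$ and $\hat u_n$ be the minimum and maximum of the first $n$ rewards of an arm. Its *Bellman history* is $(\hat l_s,\hat u_s)_{s\le n}$. A reward that changes $\hat l$ or $\hat u$ is a lower or upper *record*. The first reward is also a record. Any other reward is *silent*.

**Definition 3.** A *Bellman policy* is a possibly randomized policy that observes only the Bellman histories of the arms.

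This class contains UCB1-Uniform (Asai and Wissow 2026) and CHK-Uniform (Cowan and Katehakis 2015). It also allows unlimited memory of earlier backed-up values, so our lower bounds concern the backup itself.

## 3 Learning from Backed-Up Values

**Unknown Shape.** Both Uniform bandits estimate the mean by the midrange, which can rank GP arms incorrectly. The laws $\mathrm{GP}[0,1,9]$ and $U(0,0.8)$ have means $0.1$ and $0.4$, but midranges $0.5$ and $0.4$. A consistent policy must learn the shape.

**One-Sided Backup.** Backing up only the best value, as GUCT* does (Schulte and Keller 2014), is insufficient even when the shape is known.

**Theorem 1.** *For every $\eta\in(0,1)$ there are two instances with Uniform arms on which the regrets of any policy observing only running maxima sum to $\Omega(T^{1-\eta})$.*

*Proof.* Let $z=1-e^{-\eta}$. Arm 1 is $U(z,1)$ under $\Pr$ and $U(0,1)$ under $\Pr'$. Arm 2 is fixed, with mean $1/2+z/4$. Each upper record of arm 1 multiplies the likelihood ratio by $e^\eta$, and every other pull multiplies it by at most 1. The expected number of these records is at most $1+\log T$, so $\mathrm{KL}\le\eta(1+\log T)$. By (1), the regrets sum to at least $\frac{zT}{16}(eT)^{-\eta}$. ∎

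**Stalled Maxima.** With probability $j/n$, the best of $n$ rewards is among the first $j$. If the upper endpoint were known, the long silence that follows would be evidence of a thin tail. When it is unknown, an endpoint just above $\hat u_n$ explains the silence equally well. Such stalls are rare, but $\sum_n1/n$ diverges, and they turn out to dominate the expected regret.

**Earlier Work.** The closest result is the optimal Uniform bandit of Cowan and Katehakis (2015), which builds on Lai and Robbins (1985) and Burnetas and Katehakis (1996). In that model the backup loses no information. Estimation from records was studied by Samaniego and Whitaker (1986), and the Fisher information of records by Hofmann and Nagaraja (2003). Abernethy, Amin, and Zhu (2016) study censored bandits whose thresholds come from the environment, whereas ours are set by the arm's own past. We know of no earlier regret bound for Bellman policies with unknown shape.

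## 4 Theory of Records

Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$, and let $P_s=\min_{r\le s}U_r$. The first lemma is classical in substance (Rényi 1962; Grenander 1965; Höglund 1972).

**Lemma 1.** *For $w\ge2$,*
$$\mathbb E\exp\Big((1-\tfrac1w)\sum_{s<j}P_s\Big)\le j^{w-1}.$$
*Both $\sum_{s\le n}P_s$ and the number of lower records among $U_1,\dots,U_n$ equal $\log n+O_P(\sqrt{\log n})$. Also, $\sum_s\mathbb EP_s^2<\infty$.*

*Proof.* Let $Y_n$ be the sum of the first $n$ running minima of the exponential variables $-\log(1-U_s)$. The difference $Y_n-\sum_{s\le n}P_s$ is nonnegative and has bounded mean.

Subtract the overall minimum from every term. By memorylessness, $Y_n$ is distributed as an $\mathrm{Exp}(1)$ variable plus an independent $Y_k$, with $k$ uniform on $\{0,\dots,n-1\}$. Induction gives, for $w>0$,
$$\mathbb E e^{(1-1/w)Y_n}=\prod_{s\le n}\Big(1+\frac{w-1}s\Big).$$
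For $w\ge2$, each factor is at most $(1+1/s)^{w-1}$, which proves the first claim. The formula also shows that $Y_n$ has mean $\log n+O(1)$ and variance $O(\log n)$. The record indicators are independent Bernoulli$(1/s)$ variables (Rényi 1962). Finally, $\mathbb EP_s^2\le2/s^2$. ∎

For $\rho\in(0,1)$ and $\kappa=1/(1-\rho)$, define
$$S_j=\sum_{s=1}^jP_s^\rho,\qquad \Phi(x)=\sum_{j\ge0}\Pr(S_j\le x).$$
Informally, $S_j$ is the evidence that $j$ pulls give against the heavier tail $\bar F^\rho$. Then $\Phi(x)$ is the expected time needed to collect evidence $x$.

**Lemma 2.** *We have $\Phi(x)\le e(1+x)^\kappa$ for $x>0$, and $\Phi(x)\sim x^\kappa/\Gamma(\kappa+1)$ as $x\to\infty$. There is a function $\tau$, with $\tau(\eta)\to0$ as $\eta\to0$, such that for $x\ge1$ and $0<\eta\le1$,*
$$\sum_{j\ge x^\kappa/\eta}\Pr(S_j\le x)\le\tau(\eta)(1+x)^\kappa .$$

*Proof.* Let $\varphi(p)=e^{-\theta p^\rho-\chi}$ with $\theta>0$ and $\chi\ge0$. Split a finite path $(P_s)$ into constant runs. A run of length $r$ at value $p$ has weight $\varphi(p)^r(1-p)^{r-1}dp$. Summing over run lengths and over all decreasing sequences of values gives
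$$\sum_{j\ge0}e^{-\chi j}\,\mathbb Ee^{-\theta S_j}=e^{I(\chi)},\qquad I(\chi)=\int_0^1\frac{dp}{e^{\theta p^\rho+\chi}-1+p}.$$
We have $\theta p^\rho\le e^{\theta p^\rho}-1\le(e^\theta-1)p^\rho$ and $\int_0^1dp/(\theta p^\rho+p)=\kappa\log(1+1/\theta)$. Hence $e^{I(0)}\le(1+1/\theta)^\kappa$, and $e^{I(0)}\sim\theta^{-\kappa}$ as $\theta\to0$.

Taking $\theta=1/x$ proves the first claim. The second is Karamata's theorem: a measure on $[0,\infty)$ whose Laplace transform is $\sim\theta^{-\kappa}$ gives $[0,x]$ mass $\sim x^\kappa/\Gamma(\kappa+1)$ (Feller 1971, XIII.5).

For the last claim, take $\theta=1/x$ and $\chi=\eta\theta^\kappa$. Introducing $\chi$ increases the denominator of the integrand by at most $5\chi$. The substitution $p=\theta^\kappa y$ then yields
$$I(0)-I(\chi)\le\int_0^\infty\Big(\frac1{y^\rho+y}-\frac1{y^\rho+y+5\eta}\Big)dy,$$
which tends to 0 with $\eta$ by dominated convergence. The sum in the statement is at most
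$$\tfrac{e}{1-1/e}\big(e^{I(0)}-e^{I(\chi)}\big)\le\tfrac e{1-1/e}(1+x)^\kappa\,(I(0)-I(\chi)).\qquad∎$$

Now take $n$ rewards from a continuous law $F$. Let $J$ be the position of the maximum and let $q=\bar F(\hat u_n)$. Then $J$ is uniform on $\{1,\dots,n\}$, and $q$ is distributed as $P_n$. The other rewards, in order, have tail values $q+(1-q)U_s$, where $J$, $q$ and $(U_s)$ are independent. We use this representation whenever we condition on $J$.

**Lemma 3.** *Fix $\kappa>1$ and $\eta>0$. Let $L\to\infty$ and $j_0=\lceil L^\kappa/\eta\rceil$. Conditionally on $J=j$, the following hold uniformly in $j\le j_0$ and $L^{\kappa+1/2}\le n\le e^L$.*

1. *Both $nq$ and $1/(nq)$ are $O_P(1)$, and $P_{j_0}\ge L^{-\kappa-1/4}$ with probability $1-o(1)$.*
2. *There are $\log n+o_P(L)$ lower records. There are $o_P(L)$ records of either kind up to time $j$.*
3. *$\sum_{s\le n}F(\hat l_s)=\log n+o_P(L)$ and $\sum_{s\le n}F(\hat l_s)^2=O_P(1)$.*

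*Proof.* Part 1 follows from the laws of $q$ and $P_{j_0}$. Let $Q_s=\min_{r\le s}(1-U_r)$ and $Q_0=1$. Then $F(\hat l_s)$ equals $(1-q)Q_s$ for $s<j$ and $(1-q)Q_{s-1}$ for $s\ge j$. Apply Lemma 1, noting that $\log j_0=o(L)$. ∎

## 5 Bandit for Generalized Pareto Distributions

Like Burnetas and Katehakis (1996), we use as an index the largest mean that the data have not ruled out. The new ingredient is a test that keeps gaining evidence while the maximum is stalled.

Consider an arm after $n\ge2$ pulls, with its maximum at position $J$ and its minimum at position $J'$. Let $F'$ be a candidate GP law whose support contains $[\hat l_n,\hat u_n]$. Put
$$V=F'(\hat u_n)-F'(\hat l_n),\qquad G(x)=\frac{F'(x)-F'(\hat l_n)}V,$$
$$H=\sum_{s\le n}\big(1-G(\hat u_s)\big),\qquad A=\sum_{s=J}^{J'-2}G(\hat l_s),\qquad M=\sum_{s=J}^{J'-2}\mathbf 1\{\hat l_{s+1}<\hat l_s\}.$$
Empty sums are zero. We combine these statistics by the method of mixtures (Robbins 1970):
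$$Z=n\cdot\sum_{w=2}^\infty\frac{e^{(1-1/w)H}}{(2J)^{w+1}}\cdot\int_1^\infty\lambda^{M-2}e^{-(\lambda-1)A}\,d\lambda .$$
The three factors measure the length of the stall, the thinness of the upper tail, and an excess of lower records.

**Definition 4 (UCB-GP).** A candidate *survives at level $\delta$* if
$$n^3V^{n-1}>\delta\quad\text{and}\quad Z<1/\delta.$$
UCB-GP first pulls every arm twice. At each later trial $t$, it pulls the arm with the largest supremum of means over candidates surviving at level $\delta_t=1/(t\log^3t)$.

**Lemma 4.** *The probability that the true law fails to survive at level $\delta$ for some $2\le n\le t$ is at most $\delta(5+2\log t)$.*

*Proof.* Under the true law, $V$ is the range of $n$ uniforms, so $\Pr(V\le v)\le nv^{n-1}$. The first test therefore fails with total probability at most $\sum_{n\ge2}\delta/n^2\le\delta$.

Fix $j\ne k$ and let $m=\max(j,k)$. For $n\ge m$, let $E_n$ be the event that $(J,J')=(j,k)$ at time $n$. These events decrease, and $\Pr(E_n)=1/(n(n-1))$. On $E_n$ we have $Z=nB$, where $B$ is determined at time $m$. Given $E_n$, the $G$-values of the other rewards are i.i.d. uniform. So the conditional law of $B$ does not depend on $n$, and we write $\mathbb E_*$ for expectation under it.

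Deleting reward $k$ lowers $H$ by at most 1. Thus Lemma 1 gives $\mathbb E_*e^{(1-1/w)H}\le e\,j^{w-1}$.

Next, $H$ depends only on the rewards before $j$. Given those rewards, $\lambda^Me^{-(\lambda-1)A}$ has mean at most 1, because each step has conditional mean $(1+(\lambda-1)g)e^{-(\lambda-1)g}\le1$, where $g=G(\hat l_s)$. Hence
$$\mathbb E_*B\le\sum_{w\ge2}(2j)^{-w-1}e\,j^{w-1}\le j^{-2}.$$

Let $n(B)=\max(m,\lceil1/(\delta B)\rceil)$. The second test fails with positions $(j,k)$ only if $E_{n(B)}$ occurs. This has probability
$$\mathbb E_*\frac1{n(B)(n(B)-1)}\le\frac{\delta}{j^2(m-1)}.$$
The sum over $j,k\le t$ is at most $2\delta(2+\log t)$. ∎

Call a suboptimal arm *separated* if $u_i\le\mu^*$, and *overlapping* otherwise. For an overlapping arm, define
$$b_i=\frac{u_i-\mu^*}{\mu^*-l_i},\qquad\rho_i=\frac{b_i}{a_i}\in(0,1),\qquad\kappa_i=\frac1{1-\rho_i}=\frac{(u_i-\mu_i)(\mu^*-l_i)}{(u_i-l_i)\,\Delta_i}.$$
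The law $\mathrm{GP}[l_i,u_i,b_i]$ has mean exactly $\mu^*$. Write
$$c_\rho=\rho-\log\rho>1,\qquad\Lambda_\rho(T)=\frac{(\log T)^{\kappa+1}}{c_\rho\,\Gamma(\kappa+2)}.$$

**Theorem 2 (Main results).** *UCB-GP is a uniformly consistent Bellman policy. On every instance, each suboptimal arm satisfies*
$$\mathbb E\,t_i(T)\sim\begin{cases}\Lambda_{\rho_i}(T)&\text{if it is overlapping},\\[4pt]\dfrac{\log T}{-\log(1-e^{-r_i})},\quad r_i=\dfrac{u_i-l_i}{\mu^*-l_i},&\text{if it is separated}.\end{cases}$$
*Every uniformly consistent Bellman policy has $\mathbb E\,t_i(T)$ at least $1-o(1)$ times the same expression, on every instance.*

Uniformity matters for the exponent only on a null set of instances.

**Theorem 3.** *The following hold for an overlapping arm $i$.*

1. *Every consistent Bellman policy has $\mathbb E\,t_i(T)\ge(\log T)^{\kappa_i-o(1)}$ on every instance.*
2. *Fix a consistent Bellman policy and all parameters except $u_i$. For Lebesgue-almost every $u_i$ that makes the arm overlapping, $\mathbb E\,t_i(T)\ge(\log T)^{\kappa_i+1-o(1)}$.*
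3. *For each $u_0\in\mathbb R$, some consistent Bellman policy meets the upper bounds of Theorem 2 on every instance, and has $\mathbb E\,t_i(T)=O((\log T)^{\kappa_i})$ whenever $u_i\in u_0+\mathbb Z$.*

Appendix A proves the upper bounds and Appendix B the lower bounds. Both follow the same picture. If the maximum stalls from pull $j$ to pull $n$, the evidence against the arm is about $S_{j-1}+c_\rho\log n$. The rarity of the stall supplies $\log n$ of this, and the lower records supply $(c_\rho-1)\log n$. The arm can be dropped when the evidence reaches $\log T$. Each $j$ has probability $1/n$, so the expected number of pulls is about
$$\sum_n\frac1n\,\Phi(\log T-c_\rho\log n)\sim\Lambda_\rho(T).$$

## 6 Comparison with Existing Bandits

**CHK-Uniform.** The table shows the optimal leading term of $\mathbb E\,t_i(T)$ for $U(0,1)$ played against $U(\Delta,1+\Delta)$. The middle column is $\log T/\log(1+2\Delta)$, from Cowan and Katehakis (2015). The entries are asymptotic and are not predictions for small budgets.

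| $\Delta$ | Shape known | Shape unknown (Theorem 2) |
|---|---|---|
| $1$ | $0.91\log T$ | $1.39\log T$ |
| $1/4$ | $2.47\log T$ | $0.21(\log T)^{2.5}$ |
| $1/10$ | $5.48\log T$ | $0.039(\log T)^{4}$ |

**Monte Carlo Backup.** For overlapping arms, our lower bounds use only alternatives supported inside $[l_i,u_i]$. They therefore remain valid when all rewards are known to lie in $[0,1]$. In that setting UCB1, which backs up averages, needs only $O(\log T/\Delta_i^2)$ pulls. The loss is thus caused by the choice of backup.

**Integer Endpoints.** Theorem 3 is a form of superefficiency on a null set (cf. Le Cam 1953), here worth a full factor of $\log T$. With $u_0=0$, the favored arms are those whose best possible reward is an integer. Part 3 also shows that consistency alone cannot give the exponent $\kappa_i+1$ at any prescribed instance.

## 7 Conclusion

Two-sided Full Bellman backup permits consistent learning over the whole short-tailed GP family, while one-sided backup does not. For overlapping arms, the optimal regret is a power of $\log T$ whose exponent grows as the inverse gap, and UCB-GP attains the exact leading constant. These results concern one node with i.i.d. rewards. We have not addressed fast computation of the index, which is an optimization over three parameters, or its performance inside a planner.

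## Appendix A: Upper Bounds

Let $L=\log(1/\delta_T)\sim\log T$. Fix a suboptimal arm and a level $m\le\mu^*$, and drop the arm's subscript. Let $\pi_n$ be the probability that, after $n$ rewards, some candidate with mean at least $m$ survives at level $\delta_T$.

If the true law of an optimal arm survives, so does a law with slightly smaller $a$, so that arm's index exceeds $\mu^*$. Survival at level $\delta_t$ implies survival at level $\delta_T$ for $t\le T$. Since $\sum_t\delta_t(5+2\log t)<\infty$, Lemma 4 gives
$$\mathbb E\,t_i(T)\le O(1)+\sum_{n=2}^T\pi_n,\tag{3}$$
with an absolute constant.

### A.1 Separated Arms

Take $m=\mu^*$. Condition a candidate $\mathrm{GP}[l',u',a']$ with mean at least $\mu^*$ on exceeding $\hat l_n$. This does not lower its mean, so $u'-\hat l_n\ge(a'+1)(\mu^*-\hat l_n)$. Also $(\hat u_n-\hat l_n)/(\mu^*-\hat l_n)\le r\le1$. Using $\log(1-y)\ge-y/(1-y)$,
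$$V\le1-\Big(1-\frac r{a'+1}\Big)^{a'}\le1-e^{-r}.$$
So $\pi_n=0$ once $n^3(1-e^{-r})^{n-1}\le\delta_T$, and (3) gives the claimed bound.

### A.2 Surviving Candidates

Both tests are invariant under increasing affine maps, so let the arm be $\mathrm{GP}[0,1,a]$. Take $m\in(\mu,1)$, and put
$$b=(1-m)/m,\qquad\rho=b/a,\qquad\varepsilon=8L/n.$$
Let $\mathcal G$ be the event that $F(\hat l_n)\le\varepsilon$ and $q\le\varepsilon$. It fails with probability at most $2e^{-8L}$.

**Lemma 5.** *There are constants $\varepsilon_0\le1/2$ and $C$, and a function $\omega=\omega(\varepsilon)\le1/2$ tending to 0 with $\varepsilon$, with the following property. If $\varepsilon\le\varepsilon_0$ and $\mathcal G$ holds, every survivor $\mathrm{GP}[l',u',a']$ with mean at least $m$ has $|u'-1|\le C\varepsilon^{1/(a+2)}$. Moreover, for $x\in[\hat l_n,\hat u_n]$,*
$$1-G(x)\ge(1-\omega)\big(\min(u',1)-x\big)^b-2\varepsilon,\tag{4}$$
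$$G(x)\le(\rho+\omega)F(x)+CF(x)^2.\tag{5}$$
*The choices are uniform for $a,b$ in compact subsets of $(0,\infty)$.*

*Proof.* The first test gives $1-V\le(L+3\log n)/(n-1)\le\varepsilon$. Let $y(x)=(u'-x)/(u'-\hat l_n)$ and $\zeta=y(\hat u_n)$. Then
$$G=\frac{1-y^{a'}}{1-\zeta^{a'}},\qquad\zeta^{a'}\le1-V\le\varepsilon.$$
As in A.1, $(a'+1)(m-\hat l_n)\le u'-\hat l_n\le1/(1-\zeta)$. On $\mathcal G$ we have $\hat l_n=O(\varepsilon)$, so
$$(a'+1)(1-\varepsilon^{1/a'})\le b+1+O(\varepsilon).$$
The function $a'\mapsto a'(1-\varepsilon^{1/a'})$ is increasing. For small $\varepsilon$ this forces $a'\le b+2$. Hence $\zeta\le\varepsilon^{1/(a+2)}$ and $a'\le b+C\varepsilon^{1/(a+2)}$. The bound on $u'$ follows from $1-\hat u_n\le\varepsilon^{1/a}$ and $0\le u'-\hat u_n\le\zeta/(1-\zeta)$.

If $y\ge\varepsilon^{1/b}$, the bound on $a'$ gives $y^{a'}\ge(1-\omega)y^b$. Otherwise $y^b\le\varepsilon$. In both cases $y^{a'}\ge(1-\omega)y^b-\varepsilon$. Since $1-G\ge y^{a'}-\varepsilon$ and $y\ge\min(u',1)-x$, we get (4).

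For $x\le1/4$, (5) follows from $1-y\le(1+o(1))x$, $a'\le b+o(1)$ and $F(x)=ax+O(x^2)$. For $x>1/4$, it holds once $C$ is large. ∎

### A.3 A Coarse Bound and Uniform Consistency

Assume $\varepsilon\le\varepsilon_0$. Let $e_j$ be the probability, given $J=j$, that $\mathcal G$ holds and some candidate with mean at least $m$ survives. Then $n\pi_n\le1+\sum_{j\le n}e_j$.

In $Z$, keep only $w=2$ and $\lambda\le1+1/n$. Since $A\le n$, this gives $Z\ge(2n)^{-3}e^{H/2}/(4e)$. Thus every survivor has $H\le9L$ for large $T$.

Define the increasing function
$$h_q(p)=\big((q+(1-q)p)^{1/a}-q^{1/a}\big)^b.$$
For $s<j$ we have $(\hat u_n-\hat u_s)^b=h_q(P_s)$. So (4) gives
$$H\ge(1-\omega)\sum_{s<j}h_q(P_s)-2j\varepsilon,\tag{6}$$
and survival implies $\sum_{s<j}h_q(P_s)\le50L$. For $q\le1/2$ there is a constant $c>0$ with
$$h_q(p)\ge c\,p^\rho\quad(p\ge q),\qquad h_q(p)\ge c\,q^\rho(p/q)^b\quad(p\le q).\tag{7}$$

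Extend $(U_s)$ to an infinite sequence, and let $\sigma$ be the first $s$ with $U_s<q$. Survival implies one of two cases:

- $\sigma\ge j$ and $S_{j-1}\le CL$.
- $\sigma<j$, $S_{\sigma-1}\le CL$, and $(j-\sigma)\,h_q(P_{\sigma+n})\le50L$.

Summing over the values of $\sigma$ gives $\Pr(S_{\sigma-1}\le CL\mid q)\le q\,\Phi(CL)$. Given $q$, $\sigma$ and the earlier $U_s$, the variable $P_{\sigma+n}$ is distributed as $\min(qW,P')$. Here $W$ is uniform and $P'$ is an independent minimum of $n$ uniforms. Counting the values of $j$ in the second case, we obtain for every integer $j_0\ge0$
$$\sum_{j>j_0}e_j\le\sum_{j\ge j_0}\Pr(S_j\le CL)+\Phi(CL)\;\mathbb E\Big[nq\,\min\Big(1,\frac{50L}{n\,h_q(\min(qW,P'))}\Big)\Big].\tag{8}$$

The last expectation is at most $\mathbb E[nq]\le1$. With $j_0=0$, we get $n\pi_n\le1+2\Phi(CL)$ for $n\ge8L/\varepsilon_0$. By (3) and Lemma 2,
$$\mathbb E\,t_i(T)\le CL\,(1+CL)^\kappa .$$
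If $\Delta_i\ge(\log T)^{-1/2}$, choose $m=\mu_i+(\log T)^{-1/2}$ in the original units. On a compact set of instances the constants are uniform and $\kappa=O(\sqrt{\log T})$. The bound is then $T^{o(1)}$, which proves uniform consistency.

### A.4 The Leading Constant

Now fix an overlapping arm and take $m=\mu^*$. Fix a small $\eta>0$, let $j_0=\lceil L^\kappa/\eta\rceil$, and let $L^{\kappa+1/2}\le n\le T$. All estimates are uniform in this range of $n$.

*The case $j>j_0$.* By (7), $n^\rho h_q(\min(qW,P'))$ is bounded away from 0 in probability. Also $n^{1-\rho}/L\to\infty$ and $\mathbb E(nq)^2\le2$. So the expectation in (8) tends to 0. Lemma 2 gives
$$\sum_{j>j_0}e_j\le(\tau'(\eta)+o(1))L^\kappa,\qquad\text{where }\tau'(\eta)\to0\text{ as }\eta\to0.$$

*The case $j\le j_0$.* Here $j\varepsilon=o(L)$, and $q/P_{j_0}\to0$ in probability. By (5), (6) and Lemma 3, the following hold on $\mathcal G$ simultaneously for all survivors with mean at least $m$:
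$$H\ge(1-o_P(1))S_{j-1}-o(L),\qquad A\le\rho\log n+o_P(L),\qquad M\ge\log n-o_P(L).$$
The last bound holds because $M$ counts all lower records after $j$ except the final one.

In $Z$, keep one fixed $w$ and $\lambda\in[1/\rho,\,1/\rho+1/L]$. The logarithm of the integral is at least
$$M\log\tfrac1\rho-\big(\tfrac1\rho-1+\tfrac1L\big)A-O(\log L)\ge(c_\rho-1)\log n-o_P(L).$$
Therefore
$$\log Z\ge c_\rho\log n+\big(1-\tfrac1w-o_P(1)\big)S_{j-1}-o_P(L).$$
Survival requires $\log Z<L$. Choosing $w$ large in terms of $\eta$ gives
$$e_j\le\Pr\big(S_{j-1}\le(1+\eta)L-c_\rho\log n\big)+o(1).$$

*Summation.* Together, the two cases give
$$n\pi_n\le\Phi\big((1+\eta)L-c_\rho\log n\big)+(\tau'(\eta)+o(1))L^\kappa.$$
The terms with $n<L^{\kappa+1/2}$ contribute $o(L^{\kappa+1})$ to (3). Since $\Phi$ is nondecreasing,
$$\mathbb E\,t_i(T)\le\frac1{c_\rho}\int_0^{(1+\eta)L}\Phi(x)\,dx+(\tau'(\eta)+o(1))L^{\kappa+1}.$$
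Apply Lemma 2 and let $\eta\to0$. This gives $\mathbb E\,t_i(T)\le(1+o(1))\Lambda_\rho(T)$.

### A.5 Proof of Theorem 3, Part 3

Modify UCB-GP so that at trial $t$ it also discards candidates with
$$0<\operatorname{dist}(u',u_0+\mathbb Z)<1/\log\log t.$$
Any fixed law is discarded at only finitely many trials, and the surviving sets still grow with $t$. So (3) holds with an instance-dependent constant, and the bounds of A.1 and A.4 remain valid.

Suppose $u_i\in u_0+\mathbb Z$, $n\ge L^\kappa$, and $\mathcal G$ holds. By Lemma 5, a survivor with mean at least $\mu^*$ has $|u'-u_i|=o(1/\log\log T)$. For large $T$ this forces $u'=u_i$.

Sum (4) at $x=\hat u_s$ over all $s\le n$, and use $H\le9L$. This gives $\sum_{s\le n}\bar F(\hat u_s)^\rho\le50L$. That sum is distributed as $S_n$, so
$$\sum_n\pi_n\le L^\kappa+\Phi(50L)+1=O(L^\kappa).\qquad∎$$

## Appendix B: Lower Bounds

### B.1 Two-Point Bounds

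We change only arm $i$. By the chain rule, the divergence in (2) is the expected sum, over its pulls, of the divergence of one observation given $(\hat l,\hat u)$.

*Separated arms.* Use the alternative $\mathrm{GP}[l,u',a']$ with mean $m>\mu^*$, so that $u'>u$. The divergence of one observation is at most that of a full reward, which is finite. As $(\hat l,\hat u)\to(l,u)$, it tends to
$$k=-\log\Big(1-\Big(1-\frac{u-l}{(a'+1)(m-l)}\Big)^{a'}\Big).$$
The extremes enter any neighborhood of $(l,u)$ after a finite expected number of pulls. Hence $\mathrm{KL}\le C_\eta+(k+\eta)\,\mathbb E\,t_i(T)$ for each $\eta>0$. Apply (2), then let $\eta\to0$, $m\downarrow\mu^*$ and $a'\to\infty$. Since $k\to-\log(1-e^{-r})$, this proves the separated case of Theorem 2.

*Theorem 3, part 1.* Normalize the arm to $\mathrm{GP}[0,1,a]$. Use the alternative $\mathrm{GP}[0,1,\beta]$ with $\beta<b$, and put $\varrho=\beta/a$. The density ratio is at most $1/\varrho$. So the divergence of one observation is at most $1/\varrho$ times the total variation distance.

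That distance is at most the larger of the two record probabilities, and hence at most $\bar F(\hat u_s)^\varrho+F(\hat l_s)^\varrho$. Both $\bar F(\hat u_s)$ and $F(\hat l_s)$ are distributed as $P_s$, and the densities of $P_1,P_2,\dots$ sum to $p^{-2}$. Splitting at any $y\in(0,1)$ gives
$$\mathrm{KL}\le C+\frac2\varrho\Big(y^\varrho\,\mathbb E\,t_i(T)+\frac{y^{\varrho-1}}{1-\varrho}\Big).$$
Choose $y$ so that the last term contributes $\frac12\log T$. Then (2) gives $\mathbb E\,t_i(T)=\Omega((\log T)^{1/(1-\varrho)})$. Let $\beta\uparrow b$. ∎

### B.2 Averaging over the Endpoint

To gain the extra factor of $\log T$, we average over alternatives whose endpoint can sit just above a stalled maximum.

**Lemma 6.** *Let arm $i$ be $\mathrm{GP}[0,1,a]$. Let $\beta\in(0,a)$ and $\beta_T=\beta+o(1/\log\log T)$. Write $\Pr_v$ for the instance in which arm $i$ is replaced by $\mathrm{GP}[0,v,\beta_T]$.*

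*Suppose a Bellman policy has the following property. For every $\eta>0$ there is a measurable $D\subset(0,1]$, with left Lebesgue density 1 at the point 1, such that for all large $T$,*
$$\Pr\nolimits_v\big(t_i(T)\le T/2\big)\le T^{\eta-1}\qquad\text{for all }v\in D\cap[1-1/\log T,\,1].$$
*Then $\mathbb E\,t_i(T)\ge(1-o(1))\Lambda_{\beta/a}(T)$.*

*Proof.* In this proof $L=\log T$, $\rho=\beta/a$ and $\kappa=1/(1-\rho)$. Fix a small $\eta$ and the corresponding $D$, and let $j_0=\lceil L^\kappa/\eta\rceil$. All estimates are uniform over
$$T^\eta\le n\le T^{(1-3\eta)/c_\rho}.$$

Let $R_v$ be the likelihood ratio of $\Pr_v$ to $\Pr$ for the Bellman history of the arm's first $n$ rewards. Put
$$d=(L/n)^{1/a},\qquad R=\frac1d\int_{D\cap[1-d,1]}R_v\,dv.$$
The event $\{t_i(T)<n\}$ is determined by this history, the other arms' rewards and the policy's randomness. For large $T$ we have $n\le T/2$ and $d\le1/L$. So $\mathbb E[R\,\mathbf 1\{t_i(T)<n\}]\le T^{\eta-1}$, and therefore
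$$\Pr(t_i(T)\ge n)\ge\Pr\big(R\ge nT^{2\eta-1}\big)-T^{-\eta}/n.\tag{9}$$

We claim that, given $J=j$ and uniformly in $2\le j\le j_0$,
$$\log R\ge-(1+o(1))S_{j-1}-(c_\rho-1)\log n-o_P(L).\tag{10}$$

*Step 1: Choosing the endpoints.* Let $g=n^{-1/\beta_T}$ and $\mathcal I=[\hat u_n+g,\hat u_n+2g]$. By Scheffé's lemma, $n^{1/a}(1-\hat u_n)=(nq)^{1/a}$ converges in total variation to a law with a density on $(0,\infty)$. Now $n^{1/a}g\to0$, and translation is continuous in $L^1$. So the same convergence holds when $\hat u_n$ is replaced by a uniform point of $\mathcal I$.

By the density assumption, that point lies in $D$ with probability $1-o(1)$. Markov's inequality and Lemma 3 show that, with probability $1-o(1)$,
$$|D\cap\mathcal I|\ge g/2,\qquad1/L\le nq\le L,\qquad P_{j-1}\ge L^{-\kappa-1/4}.$$
We work on this event and take any $v\in D\cap\mathcal I$. Then $v\in[1-d,1]$.

*Step 2: Comparing the laws.* Let $f$ be the true density, and let $F_v$ and $f_v$ describe the alternative. For $x\le\hat u_{j-1}$ we have $1-x\ge L^{-(\kappa+1)/a}$, while $1-v\le T^{-\Omega(1)}$. Together with the assumption on $\beta_T$, this gives, uniformly in such $x$,
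$$f_v(x)=(1+o(1))\,\beta(1-x)^{\beta-1},\qquad\bar F_v(x)=(1+o(1))\,\bar F(x)^\rho.\tag{11}$$
Using $1-(1-F)^\rho\le\rho F+F^2$, we deduce
$$f_v(x)/f(x)\ge(1-o(1))\rho,\qquad F_v(x)\le(1+o(1))\big(\rho F(x)+F(x)^2\big).\tag{12}$$
Also $\bar F_v(\hat u_n)=O(1/n)$.

*Step 3: Records.* The ratio $R_v$ is a product with one factor per reward, and a record at $x$ has the factor $f_v(x)/f(x)$.

For the maximum, $f_v(\hat u_n)=\Omega(1/(ng))$ and $f(\hat u_n)=aq^{1-1/a}$. Including the integration weight $|D\cap\mathcal I|/d$, its contribution to $R$ is
$$\Omega\Big(\frac1{n\,d\,q^{1-1/a}}\Big)\ge L^{-O(1)}.$$

All other records lie in $[0,\hat u_{j-1}]$, and there are $\log n+o_P(L)$ of them. By (12), they contribute at least $\log\rho\cdot\log n-o_P(L)$ to $\log R_v$.

*Step 4: Silent rewards.* Put $z_s=F_v(\hat l_s)+\bar F_v(\hat u_s)$. If reward $s+1$ is silent, its factor is
$$\frac{1-z_s}{1-F(\hat l_s)-\bar F(\hat u_s)}\ge(1-z_s)\,e^{F(\hat l_s)}.$$
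This factor is also at least $\rho/2$. Before time $j$, that follows from the density ratio in (12). After time $j$, the numerator is $\bar F_v(\hat l_s)-O(1/n)\ge(1-o(1))\bar F(\hat l_s)$ by (11), and the denominator is at most $\bar F(\hat l_s)$.

Use the first bound when $z_s\le1/2$ and the second otherwise. The logarithm of the factor is then at least $F(\hat l_s)-z_s-Cz_s^2$. We sum the three terms separately.

- Over silent steps, $\sum F(\hat l_s)=\log n-o_P(L)$. Indeed, Lemma 3 gives the sum over all steps. Upper records remove $o_P(L)$ from it. Lower records remove an amount whose mean is at most $\sum_s\mathbb EQ_s^2<\infty$.
- By (11), (12) and Lemma 3, $\sum_{s<n}z_s\le(1+o(1))S_{j-1}+\rho\log n+o_P(L)$.
- Similarly, $\sum_{s<n}z_s^2\le C\sum_{s\le j_0}P_s^{2\rho}+O_P(1)=o_P(L)$. This uses $\mathbb EP_s^{2\rho}=O(s^{-2\rho})$ and $\kappa(1-2\rho)<1$.

These bounds are uniform in $v$. In Steps 3 and 4, the total coefficient of $\log n$ is $\log\rho+1-\rho=1-c_\rho$. This proves (10).

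*Step 5: Summation.* Let $y_n=(1-3\eta)L-c_\rho\log n$. By (10), the event $S_{j-1}\le y_n$ implies $R\ge nT^{2\eta-1}$, outside an event of conditional probability $o(1)$. Sum over $2\le j\le j_0$, and use (9) and the tail bound of Lemma 2:
$$\Pr(t_i(T)\ge n)\ge\frac1n\Big(\Phi(y_n)-(\tau(\eta)+o(1))L^\kappa\Big).$$
Summing over $n$ gives
$$\mathbb E\,t_i(T)\ge\frac1{c_\rho}\int_0^{(1-3\eta-c_\rho\eta)L}\Phi(x)\,dx-(\tau(\eta)+o(1))L^{\kappa+1}.$$
Apply Lemma 2 and let $\eta\to0$. ∎

### B.3 Completing the Proofs

*Theorem 2, overlapping arms.* Normalize the arm to $\mathrm{GP}[0,1,a]$. Take $\beta=b$, $\beta_T=b-(\log T)^{-1/3}$ and $D=(0,1]$.

For large $T$ and $v\in[1-1/\log T,1]$, the alternative instances lie in one compact set. The mean $v/(1+\beta_T)$ exceeds every other arm's mean by $\Omega((\log T)^{-1/3})$. Uniform consistency and Markov's inequality therefore give the hypothesis of Lemma 6. Its conclusion is the required bound. ∎

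*Theorem 3, part 2.* For rational $\beta,\eta>0$ and an integer $T_0$, define $D_{\beta,\eta,T_0}$ as the set of $v>l_i$ with the following property: when arm $i$ is $\mathrm{GP}[l_i,v,\beta]$,
$$\Pr(t_i(T)\le T/2)\le T^{\eta-1}\qquad\text{for all }T\ge T_0.$$
These are countably many measurable sets. By the Lebesgue density theorem, almost every $u_i$ is a density point of each of them that contains it. Fix such a $u_i$ for which the arm is overlapping.

For rational $\beta<b_i$, the law $\mathrm{GP}[l_i,u_i,\beta]$ makes arm $i$ uniquely optimal. By consistency, for each rational $\eta$, the point $u_i$ belongs to some $D_{\beta,\eta,T_0}$. After normalization, Lemma 6 applies with $\beta_T=\beta$ and gives
$$\mathbb E\,t_i(T)\ge(1-o(1))\Lambda_{\beta/a_i}(T).$$
Letting $\beta\uparrow b_i$ yields the exponent $\kappa_i+1$. ∎
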